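# Generating Eigenvalue Bounds from Many Traces and Side Information in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be an $n\times n$ matrix with real eigenvalues. We study the best possible bounds for its $k$-th largest eigenvalue, given the traces of $A,\dots,A^d$ together with intervals for the individual eigenvalues and for the gaps between consecutive ones. The underlying program is not convex, yet every local solution is global, and optimality is decided by counting sign changes. For rational data consistent with some spectrum, a pivoting method computes the best bound to within $\varepsilon$ in time polynomial in $n$, $d$, the length of the data and $\log(1/\varepsilon)$. If differences of nonconsecutive eigenvalues may also be prescribed, the problem is NP-hard already for $d=2$.

## 1 Introduction

The best bound for an eigenvalue is the optimal value of a program whose feasible points are the spectra consistent with the known data. For example, let $A$ have real eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, with mean $m$ and standard deviation $s$. Wolkowicz [16, Theorem 6] minimizes $\lambda_k$ given $\operatorname{trace}A$ and $\operatorname{trace}A^2$. His solution yields the sharp bound

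$$\lambda_k\ \ge\ m-s\Big(\frac{k-1}{n-k+1}\Big)^{1/2},\qquad 1<k\le n, \tag{1}$$

which appears earlier in [17]. He then strengthens (1) using side information on the separation of the eigenvalues. Both steps use convexity, obtained by relaxing the second trace to an inequality. This device is lost once a third trace is prescribed.

In this paper we allow any number of traces. Scale $A$ so that its eigenvalues lie in $[-1,1]$. (For $d\ge2$, divide by any positive number that is at least $(\operatorname{trace}A^2)^{1/2}$.) The *side information* is the polytope

$$P=\{x\in\mathbb R^n:\ \alpha_i\le x_i\le\beta_i\ \ (i\le n),\quad g_i\le x_i-x_{i+1}\le h_i\ \ (i<n)\},$$

where $-1\le\alpha_i\le\beta_i\le1$ and $0\le g_i\le h_i$. The intervals may come from positivity, interlacing or Geršgorin discs. If nothing is known, take $[\alpha_i,\beta_i]=[-1,1]$ and $[g_i,h_i]=[0,2]$. With $p_r(x)=\sum_i x_i^r$ and $t_r=\operatorname{trace}A^r$, our program is

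$$\mu(t)=\min\{x_k:\ x\in\mathscr F(t)\},\qquad \mathscr F(t)=\{x\in P:\ p_r(x)=t_r,\ r=1,\dots,d\}. \tag{2}$$

Every feasible point is the spectrum of a diagonal matrix, so $\mu(t)$ is the best lower bound for $\lambda_k$ from these data. Upper bounds follow on replacing $A$ by $-A$.

We give a necessary and sufficient optimality test for (2) that depends only on the active constraints (Theorem 1). We show that $\mu$ is Hölder continuous on the feasible data, with a constant independent of $n$, $d$ and $P$ (Theorem 2). Our main result (Theorem 3) is that, for rational feasible data, $\mu(t)$ can be computed to any accuracy in polynomial time, *with $d$ part of the input*. For general $d$ this algorithm takes the place of an explicit formula.

The closest earlier work is the following.

- Kovačec, Merikoski, Pikhurko and Virtanen [8] optimize sums of consecutive $x_i$, given a common interval, the sum, and one strictly convex constraint. Virtanen [15] approaches such problems by higher-order majorization.
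- Without side information, the sets $\mathscr F(t)$ are ordered Vandermonde varieties. Their critical points and contractibility were studied by Arnold, Givental and Kostov [2, 3, 7]; see also [10].
- Sharma, Nayak and Singh [14] bound the extreme eigenvalues of a positive spectrum from power sums and the determinant. They show that a maximizer of $\lambda_1$ has no more distinct values than there are constraints, and then enumerate the possible multiplicities.
- Such enumeration, like the general algorithms for symmetric systems [9], is polynomial in $n$ when $d$ is fixed.
- Anari, Oveis Gharan, Saberi and Srivastava [1] determine worst-case approximation factors for the largest root from the top coefficients, rather than the best bound for the given data.

We know of no earlier method for (2) that is polynomial in both $n$ and $d$, even without side information. Two of our tools are borrowed. Testing against a polynomial with prescribed sign changes is the classical method of Chebyshev and Markov [4]. Splitting a direction into sign-compatible pieces is in the spirit of conformal decomposition [13].

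### 1.1 Outline

Section 2 derives the optimality test and the sensitivity estimate. Section 3 turns the test into a pivoting method and bounds its running time. Section 4 treats sums, differences and ratios of two eigenvalues, and shows that constraints on nonconsecutive differences make the problem NP-hard.

## 2 Optimality Conditions

Throughout, $\|\cdot\|$ is the maximum norm, and

$$\Delta_j(x,y)=\max_{r\le j}|p_r(x)-p_r(y)|,\qquad \Delta_0=0.$$

A direction $u$ is *admissible* at $x\in P$ if $x+\nu u\in P$ for small $\nu>0$. The admissible directions form a convex cone.

### 2.1 Inequality Constraints

Ignore the zero entries of a vector $u$, and cut the remaining sequence at each change of sign. This writes $u=u^1+\dots+u^m$, where $u^a$ agrees with $u$ on the $a$-th piece and vanishes elsewhere. We call the $u^a$ the *runs* of $u$.

**Lemma 1.** *If $x$ and $x+u$ lie in $P$, then $x+\sum_a s_au^a\in P$ for all $s\in[0,1]^m$.*

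*Proof.* The new $i$-th entry lies between $x_i$ and $x_i+u_i$. The $i$-th gap changes by $s'u_i-s''u_{i+1}$ for some $s',s''\in[0,1]$. If $u_iu_{i+1}>0$, both entries belong to one run and $s'=s''$. Otherwise $u_i$ and $-u_{i+1}$ are both nonnegative or both nonpositive. In either case the change lies between $0$ and $u_i-u_{i+1}$. ∎

### 2.2 Equality Constraints

We use the Korkin–Zolotarev inequality [6]: a monic polynomial $q$ of degree $m-1$ satisfies $\int_J|q|\ge4(|J|/4)^m$ on every bounded interval $J$.

**Lemma 2.** *Let $x,y\in P$ and $u=y-x$.*

1. *If $j\ge1$ and $u$ has at most $j$ runs, then $\|u\|\le8\Delta_j(x,y)^{1/j}$. In particular, if $x\ne y$ and $\Delta_j(x,y)=0$, then $u$ has at least $j+1$ runs.*
2. *Let $j\ge0$ and $\sigma=\pm1$. Suppose that there are no indices $i_0<\dots<i_j$ with $\sigma(-1)^au_{i_a}>0$ for all $a$. Then*
$$\sigma\big(p_{j+1}(y)-p_{j+1}(x)\big)\le(j+1)2^j\Delta_j(x,y).$$

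*Proof.* Let $u$ have $m\ge1$ runs, the first of sign $\sigma_1$. Let $J_i$ be the segment between $x_i$ and $y_i$. All points of $P$ are ordered. So Lemma 1 shows that, if $i<i'$ belong to different runs, every point of $J_i$ is at least every point of $J_{i'}$. Choose $1\ge\zeta_1\ge\dots\ge\zeta_{m-1}\ge-1$ separating the segments of successive runs, and put $q(\xi)=\prod_a(\xi-\zeta_a)$. Then

$$\sigma_1\int_{x_i}^{y_i}q=\int_{J_i}|q|\qquad\text{for every } i. \tag{3}$$

Also, for any polynomial $\sum_rq_r\xi^{r-1}$,

$$\sum_i\int_{x_i}^{y_i}\sum_rq_r\xi^{r-1}\,d\xi=\sum_r\frac{q_r}{r}\big(p_r(y)-p_r(x)\big). \tag{4}$$

For a monic polynomial of degree $e$ with all roots in $[-1,1]$, the absolute values of the coefficients sum to at most $2^e$.

1. By (3) and (4), $4(\|u\|/4)^m\le2^{m-1}\Delta_j$. Since $\|u\|\le2$, we get $(\|u\|/8)^j\le(\|u\|/8)^m\le\Delta_j$.

2. Either $\sigma_1=-\sigma$ and $m\le j+1$, or $\sigma_1=\sigma$ and $m\le j$. In the second case multiply $q$ by $\xi-1$. In both cases, then multiply by a power of $\xi+1$ to reach degree $j$. By (3), the resulting monic polynomial $\tilde q$ satisfies $\sigma\int_{x_i}^{y_i}\tilde q\le0$ for all $i$. Now apply (4) to $\tilde q$. ∎

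Conversely, $j+1$ alternating moves can always be balanced against $j$ traces. Call nonzero vectors $w^0,\dots,w^j$ *alternating* if the nonzero entries of $w^a$ have the common sign $\sigma_a=(-1)^a\sigma_0$ and precede those of $w^{a+1}$. For $s\ge0$, put

$$x(s)=x+\sum_as_aw^a,\qquad V_a(s_a)=\sum_i|w_i^a|\int_0^1v(x_i+\tau s_aw_i^a)\,d\tau,$$

where $v(\xi)=(1,\xi,\dots,\xi^{j-1})^T$. Then

$$\Big(\frac{p_r(x(s))-p_r(x)}{r}\Big)_{r=1}^{j}=\sum_a\sigma_as_aV_a(s_a). \tag{5}$$

By multilinearity and Vandermonde's formula, the determinant of $(V_b)_{b\ne a}$ equals, up to a sign independent of $a$,

$$c_a(s)=\sum_{(i_b)}\ \prod_{b\ne a}|w^b_{i_b}|\int_{[0,1]^j}\ \prod_{\substack{b<b'\\ b,b'\ne a}}(\xi_b-\xi_{b'})\,d\tau,\qquad \xi_b=x_{i_b}+\tau_bs_bw^b_{i_b}. \tag{6}$$

Here $i_b$ ranges over the support of $w^b$, and $c_0=1$ if $j=0$. Cramer's rule gives

$$\sum_a\sigma_ac_a(s)V_a(s_a)=0. \tag{7}$$

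Thus *if $s$ is a multiple of $c(s)$, then $x(s)$ and $x$ have the same first $j$ power sums.*

**Lemma 3.** *Let $j\ge1$, let $w^0,\dots,w^j$ be alternating, and suppose that $x(s)\in P$ for all $s\in[0,1]^{j+1}$. Then there are arbitrarily small $s$, with all $s_a>0$, such that $\Delta_j(x,x(s))=0$.*

*Proof.* For $s\in(0,1]^{j+1}$, the factors in (6) are nonnegative and vanish only on a null set. Hence $c(s)>0$.

Fix $\kappa,\nu\in(0,\frac12]$. By Brouwer's theorem, the map

$$s\ \mapsto\ \kappa\,\frac{c(s+\nu\mathbf 1)}{\sum_ac_a(s+\nu\mathbf 1)}$$

has a fixed point in the simplex $\{s\ge0,\ \sum_a s_a=\kappa\}$. By (7), this point satisfies $\sum_a\sigma_as_aV_a(s_a+\nu)=0$. Let $\nu\to0$ along a subsequence for which the fixed points converge. By (5), the limit $s$ has $\Delta_j(x,x(s))=0$. Since $x(s)\ne x$, Lemma 2 shows that $x(s)-x$ has $j+1$ runs. So every $s_a$ is positive. ∎

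### 2.3 A Sign Test

**Theorem 1.** *For $x\in\mathscr F(t)$, the following are equivalent.*

- *(a) $x$ solves (2).*
- *(b) $x$ is a local solution of (2).*
- *(c) Every direction $u$ that is admissible at $x$ and has $u_k<0$ has at most $d$ runs.*

*Moreover, the solution is unique whenever the traces improve on the side information, i.e. whenever $\mu(t)>\min_{y\in P}y_k$.*

*Proof.* Clearly (a) implies (b).

Suppose that (c) fails for $u$, scaled so that $x+u\in P$. Choose $d+1$ consecutive runs, including the one that contains $k$. Lemmas 1 and 3 give points of $\mathscr F(t)$ arbitrarily near $x$ with smaller $k$-th entry. So (b) fails.

Suppose that (a) fails, and take $y\in\mathscr F(t)$ with $y_k<x_k$. By Lemma 2, the admissible direction $y-x$ has more than $d$ runs. So (c) fails.

Finally, let $x\ne y$ be solutions, and let $z\in P$ have $z_k<x_k$. For small $\nu>0$, the admissible direction $(y-x)+\nu(z-x)$ has negative $k$-th entry and at least as many runs as $y-x$. This contradicts (c). ∎

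*Example 1.* Let $d=2$ and $g=0$, and suppose that $x_1=\dots=x_{k-1}$ and $x_k=\dots=x_n$. An admissible $u$ is nonincreasing on each of the two groups. If $u_k<0$, then $u$ is negative on the whole second group, so it has at most two runs. Thus $x$ is optimal, which recovers (1).

*Example 2.* Before scaling, let $n=7$, $k=4$ and $t=(0,84,252)$, and suppose that consecutive eigenvalues differ by at least $1$. The point $x=(7,2,1,-1,-2,-3,-4)$ is feasible. An admissible $u$ is nonincreasing on $\{2,3\}$ and on $\{4,\dots,7\}$. If $u_4<0$, its longest possible sequence of runs is $-,+,-$. Hence

$$\lambda_4\ge-1,$$

and this is best possible. In comparison, (1) gives $-3$, and the gap bound [16, Theorem 7] gives $\frac32-\sqrt{237/28}\approx-1.41$.

### 2.4 Sensitivity Analysis

Without convexity, shadow prices need not give global estimates. The following substitute needs no constraint qualification.

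**Theorem 2.** *If $\mathscr F(t)$ and $\mathscr F(t')$ are nonempty, then each point of one set lies within $8\|t-t'\|^{1/d}$ of the other. In particular,*

$$|\mu(t)-\mu(t')|\le8\|t-t'\|^{1/d}. \tag{8}$$

*Proof.* Given $y\in\mathscr F(t)$, choose $x\in\mathscr F(t')$ minimizing $\sum_i|x_i-y_i|$. If $y-x$ had more than $d$ runs, then Lemmas 1 and 3, applied to the first $d+1$ of them, would give a closer point of $\mathscr F(t')$. So Lemma 2 applies with $j=d$. ∎

The exponent cannot be increased. Take $n=d$, and let $T_d$ be the Chebyshev polynomial. Multiply the zeros of $T_d$, and those of $T_d-\frac12$, by a small $\nu>0$. The resulting spectra are the only feasible points for their traces. Their distance has order $\nu$, while by Newton's identities their traces differ by order $\nu^d$.

## 3 Generating Eigenvalue Bounds

**Theorem 3.** *There is a deterministic algorithm with the following properties. Its input is $k$ and rational data $\alpha,\beta,g,h,t$ and $0<\varepsilon\le1$. It either correctly reports that $\mathscr F(t)$ is empty, or returns a rational $x\in P$ such that:*

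1. *the vector $t'=(p_1(x),\dots,p_d(x))$ satisfies $\|t-t'\|\le(\varepsilon/8)^d$, and $x_k=\mu(t')$;*
2. *if $\mathscr F(t)$ is nonempty, then $|x_k-\mu(t)|\le\varepsilon$.*

*It performs at most $(d^2+3d+1)n$ pivots. Its number of bit operations is polynomial in $n$, $d$, the length of the input and $\log(1/\varepsilon)$.*

Thus, for feasible data, $\lambda_k\ge x_k-\varepsilon$ is a valid bound, and it is within $2\varepsilon$ of the best one. A pivot, defined below, moves at most $d+1$ groups of eigenvalues until one of them is stopped.

### 3.1 Blocks

Fix $x\in P$ and a sign $\sigma$. Say that $i$ *drags* its neighbour $i'=i\pm1$ in direction $\sigma$ if every move of $x_i$ alone in that direction violates a constraint on the gap between them. Note that

$$i\text{ drags }i'\text{ in direction }\sigma\iff i'\text{ drags }i\text{ in direction }-\sigma. \tag{9}$$

Let $C^\sigma(i)$ be the interval consisting of $i$ and all indices reached from it by successive drags in direction $\sigma$. Call $i$ *$\sigma$-free* if no coordinate in $C^\sigma(i)$ is at its bound in that direction. (The bound is $\beta$ for $\sigma=+$, and $\alpha$ for $\sigma=-$.) In that case $B=C^\sigma(i)$ is a *block of sign $\sigma$*, and $\sigma\mathbf 1_B$ is admissible. Conversely,

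$$u\text{ admissible and }\sigma u_i>0\ \implies\ i\text{ is }\sigma\text{-free, and }\sigma u>0\text{ on }C^\sigma(i). \tag{10}$$

Let $B$ be a block of sign $\sigma$ with right end $r$. Its *right successor* is the block $C^{-\sigma}(l)$, where $l$ is the least $(-\sigma)$-free index greater than $r$, if there is one. Since $r$ does not drag $r+1$ in direction $\sigma$, (9) shows that

$$\text{no set }C^{-\sigma}(i)\text{ with }i>r\text{ contains }r. \tag{11}$$

Every index in $C^{-\sigma}(l)$ is $(-\sigma)$-free, so $l$ is the left end of the successor. Left successors are defined symmetrically.

We use two sequences of blocks $B_a=[l_a,r_a]$, with alternating signs $\sigma_a$.

- The *$\sigma$-chain* $B_0,B_1,\dots$ starts with $B_0=C^\sigma(l)$, where $l$ is the least $\sigma$-free index, and continues by right successors.
- The *central chain* $\dots,B_{-1},B_0,B_1,\dots$ starts with $B_0=C^-(k)$, and continues by left successors on the left and right successors on the right. It is empty if $k$ is not $(-)$-free.

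**Lemma 4.**

1. *If an admissible $u$ has $\sigma(-1)^au_{i_a}>0$ for some indices $i_0<\dots<i_j$, then the $\sigma$-chain has at least $j+1$ blocks.*
2. *Condition (c) of Theorem 1 holds if and only if the central chain has at most $d$ blocks.*

*Proof.* 1. Put $r_{-1}=0$, and suppose inductively that $i_a>r_{a-1}$. By (10), $i_a$ is $\sigma_a$-free, so $B_a$ exists and $l_a\le i_a$. If $i_{a+1}\le r_a$, then the drags from $l_a$ to $r_a$ lead from $i_a$ to $i_{a+1}$. By (10), this gives $\sigma_au_{i_{a+1}}>0$, which is false. So $i_{a+1}>r_a$.

2. If $u$ is admissible and $u_k<0$, then $B_0$ exists and $u<0$ on $B_0$. The same induction, run to each side of $B_0$, shows that the central chain has at least as many blocks as $u$ has runs. Conversely, for a nonempty chain, $\sum_a\sigma_a\mathbf 1_{B_a}$ is admissible, has negative $k$-th entry, and has one run for each block. ∎

### 3.2 Pivots

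A *pivot* on consecutive blocks of a chain replaces $x$ by a point

$$x'=x+\sum_a\sigma_as_a\mathbf 1_{B_a}\in P,\qquad s_a\ge0,$$

at which at least one of the chosen directions $\sigma_a\mathbf 1_{B_a}$ is no longer admissible. The chain is then recomputed. The next lemma puts no other restriction on the $s_a$, so it is unaffected by rounding.

**Lemma 5.**

1. *For fixed $\sigma$, at most $2(j+1)n$ successive pivots can be made on the first $j+1$ blocks of the $\sigma$-chain.*
2. *At most $(2d+1)n$ successive pivots can be made on $d+1$ consecutive blocks of the central chain that include $B_0$.*

*Proof.* Give a missing right successor the endpoints $l_a=r_a=n+1$, and a missing left successor the endpoints $0$. Primes refer to the chain after a pivot. We first show that

$$r'_{a-1}\ge r_{a-1}\ \implies\ l_a'\ge l_a\ \text{ and }\ r_a'\ge r_a \tag{12}$$

for each right successor, and also for the first block of the $\sigma$-chain, with $r_{-1}=r'_{-1}=0$. If $B_{a-1}$ is missing, this is immediate.

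Otherwise, let $r_{a-1}<i<l_a$. Then $i$ is not $\sigma_a$-free, so successive drags lead from $i$ to a coordinate at its bound. They do not reach $r_{a-1}$, by (11). They do not reach $l_a$, since $l_a$ is free (or equals $n+1$). So they involve only coordinates strictly between $r_{a-1}$ and $l_a$, which the pivot does not change. Thus $i$ is still not $\sigma_a$-free at $x'$, and $l'_a\ge l_a$.

If $l_a'>r_a$, then $r_a'>r_a$. If $l'_a\le r_a$, then the drags from $l_a'$ to $r_a$ persist, because $B_a$ moved rigidly. So again $r_a'\ge r_a$. This proves (12), and left successors are symmetric. In the central chain, rigidity also gives $B_0'\supseteq B_0$, unless the chain becomes empty.

Hence all endpoints move monotonically. If none of the chosen blocks changed, they would all be admissible at $x'$, contrary to the definition of a pivot. So every pivot except possibly the last moves some endpoint.

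In case 1, the endpoints of $B_0,\dots,B_j$ can move a total distance of at most $2(j+1)(n-1)$ while these blocks exist. In case 2, the endpoints of $B_{-d},\dots,B_d$ can move a total distance of at most

$$2d(n-k)+2d(k-1)+(n-1)=(2d+1)(n-1).\qquad∎$$

### 3.3 Computing a Pivot

Let $D$ be a common denominator of $\alpha,\beta,g,h$. Put $\theta=1/(8d^2)$ and $\eta=2^{-N}/D$, where the integer $N$ is chosen later so that, in particular, $\eta\le\theta/2$. All iterates lie on the grid $\eta^2\mathbb Z^n$. The grid $\eta^2\mathbb Z$ contains $\eta$ and the side information. Implied constants below are absolute.

**Lemma 6.** *Let $x\in P$ be a grid point, and let $j+1$ consecutive blocks of a chain be given, $0\le j\le d$. A pivot on these blocks to a grid point, changing $p_1,\dots,p_j$ by $O(nd^4\eta)$, can be computed in time polynomial in $n$, $d$ and $\log(1/\eta)$.*

*Suppose also that $j<d$, and that $p_{j+1}$ reaches or passes $t_{j+1}$ during this computation. Then we can instead stop at a grid point of $P$ with $|p_{j+1}-t_{j+1}|=O(nd\eta)$, with the same bounds. (The time now also depends polynomially on the length of $t_{j+1}$.)*

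*Proof.* Number the blocks $B_0,\dots,B_j$, and put $w^a=\sigma_a\mathbf 1_{B_a}$. At the current point, let $\rho_a$ be the largest distance that $B_a$ can move alone within $P$. Let $\gamma_a=x_{r_a}-x_{l_{a+1}}$ for $a<j$. Adjacent blocks move in opposite directions, and each constraint involves at most two blocks. Therefore:

- any move with $0\le s_a\le\rho_a/2$ for all $a$ stays in $P$;
- a move decreases $\rho_a$ by at least $s_a$;
- a move changes $\gamma_a$ by $\sigma_a(s_a+s_{a+1})$;
- if $\sigma_a=-$, then $\gamma_a\ge\rho_a$.

We proceed in steps. Whenever some $\rho_a\le2\eta$, we move that block by $\rho_a$, which completes the pivot. Otherwise, the first step moves every block by $\eta$, and each later step is a *regular step*, described next. Before a regular step, all $\rho_a$ and $\gamma_a$ lie in $[2\eta,2]$.

*A regular step.* Put $\delta_a=\min(\rho_a,\gamma_{a-1},\gamma_a)$, omitting undefined terms. For $z\in[0,1]^{j+1}$, put $s_a=\theta\delta_az_a$ and

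$$G_a(z)=\frac{c_a(s)/\delta_a}{\max_b\,c_b(s)/\delta_b}.$$

Consider a factor $\xi_b-\xi_{b'}$ in (6), and let $e=x_{i_b}-x_{i_{b'}}$. Since $e\ge\max(\delta_b,\delta_{b'})$, this factor is at least $(1-2\theta)e$. When $z$ is replaced by $z'$, it changes by at most $2\theta e\|z-z'\|$. There are at most $d^2/2$ factors, so $\log c_a$ changes by at most

$$\frac{d^2\theta}{1-2\theta}\,\|z-z'\|\le\frac16\|z-z'\|.$$

Thus $\log G_a$ changes by at most $\frac13\|z-z'\|$. Since $0<G_a\le1$, the map $G$ is a contraction of the cube with constant $\frac13$.

For $\omega\in[0,1]$, let $z(\omega)$ be the fixed point of $\omega G$. Then

$$\|z(\omega)-z(\omega')\|\le\tfrac32|\omega-\omega'|. \tag{13}$$

The corresponding vector $s(\omega)$ is a multiple of $c(s(\omega))$, so this move preserves $p_1,\dots,p_j$ exactly.

Evaluating $G$ at a rational point requires only determinants of order $j$ with rational entries of polynomial length. So $O(\log(1/\eta))$ rounded iterations give a grid vector $s$ with $0\le s_a\le\theta\delta_a$ and $\|s-s(\omega)\|\le2\eta^2$. The regular step makes this move with $\omega=1$.

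*Number of steps.* Since $\max_az_a(1)=1$, some block moves by at least $\theta\delta_a-2\eta^2\ge\theta\delta_a/2$. So one of the $2j+1$ quantities $\rho_a,\gamma_a$ changes by at least the fraction $\theta/2$ of its value. Each of them is monotone during the pivot, and lies in $[2\eta,2]$ before every regular step. Hence there are $O(d^3\log(1/\eta))$ regular steps.

*Error.* On $[-1,1]^n$ we have $|p_r(y)-p_r(y')|\le nd\|y-y'\|$ for $r\le d$. So each regular step changes $p_1,\dots,p_j$ by at most $2nd\eta^2$. The first and last steps together change them by at most $3nd\eta$. The total is $O(nd^4\eta)$.

*Stopping at a target.* If $t_{j+1}$ is reached or passed in the first or last step, stop after that step. If this happens in a regular step, bisect on $\omega$, using the sign of $p_{j+1}-t_{j+1}$ at the computed grid points. By (13), after $O(\log(1/\eta))$ bisections we have two such points at distance $O(\eta)$ whose values of $p_{j+1}$ enclose $t_{j+1}$. Either one will do. ∎

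*Proof of Theorem 3.* Propagate the interval of possible values of $x_i$ from $i=1$ to $i=n$, and then substitute backwards. This either shows that $P$ is empty or finds a grid point $x\in P$. We then run the following stages, using Lemma 6.

*Stage $j$, for $j=0,\dots,d-1$.* Skip the stage if $p_{j+1}(x)=t_{j+1}$. Otherwise fix $\sigma=\operatorname{sign}(t_{j+1}-p_{j+1}(x))$, and pivot on the first $j+1$ blocks of the $\sigma$-chain. Stop when $t_{j+1}$ is reached in the sense of Lemma 6, or when the chain has at most $j$ blocks.

*Stage $d$.* While the central chain has more than $d$ blocks, pivot on $d+1$ consecutive ones that include $B_0$.

By Lemma 5, the number of pivots is at most

$$\sum_{j<d}2(j+1)n+(2d+1)n=(d^2+3d+1)n.$$

By Lemma 6, there is a bound $E=O(n^2d^5\eta)$ such that Stage $j$ changes $p_1,\dots,p_j$ by at most $E$. We choose $E$ so that also $|p_{j+1}-t_{j+1}|\le E$ whenever the target is reached.

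Suppose that there is a point $y\in\mathscr F(t)$. Let $e_j$ be the value of $\Delta_j(x,y)$ at the start of Stage $j$, so that $e_0=0$. If Stage $j<d$ ends without reaching its target, then its final point $x$ satisfies $\sigma(t_{j+1}-p_{j+1}(x))>0$, and the $\sigma$-chain has at most $j$ blocks. The direction $y-x$ is admissible, so Lemmas 4(1) and 2(2) give

$$|t_{j+1}-p_{j+1}(x)|\le(j+1)2^j(e_j+E).$$

In all cases, therefore, $e_{j+1}\le(j+1)2^j(e_j+E)$. The final point then satisfies

$$\|t-t'\|\le e_d+E\le2^{O(d^2)}n^2\eta.$$

Choose $N=O(d^2+d\log(1/\varepsilon)+\log n)$ so that the right-hand side is at most $(\varepsilon/8)^d$. The running time is then polynomial.

The algorithm finally computes $t'$ exactly. If $\|t-t'\|>(\varepsilon/8)^d$, then we have just shown that $\mathscr F(t)$ is empty, and the algorithm reports this. Otherwise it returns $x$. The central chain at $x$ has at most $d$ blocks, so $x_k=\mu(t')$ by Lemma 4(2) and Theorem 1. Assertion 2 follows from (8). ∎

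## 4 Sums, Differences and Ratios

Theorems 8–10 of [16] bound $\lambda_k+\lambda_\ell$, $\lambda_k-\lambda_\ell$ and the Kantorovich ratio using two traces; see also [11]. Since (2) allows side information, we can treat such functions for any $d$ by confining one of the two eigenvalues to a short interval.

**Corollary 1.** *Suppose that $\mathscr F(t)$ is nonempty. Then the values of $x_k$ on $\mathscr F(t)$ form an interval. For rational data and $k\ne\ell$, one can compute a finite union of segments within Hausdorff distance $\varepsilon$ of the joint range*

$$\{(x_k,x_\ell):\ x\in\mathscr F(t)\},$$

*in time polynomial in the length of the input and $1/\varepsilon$.*

*Proof.* Let $c$ lie strictly between the least and greatest values of $x_k$. Minimize $z_k$ over $\{z\in\mathscr F(t):z_k\ge c\}$. A minimizer with $z_k>c$ would be a local solution of (2) that is not global. So the value $c$ is attained.

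Compute the two endpoints of this interval to within $\varepsilon/2$. Let $c$ run from one computed endpoint to the other in steps of at most $\varepsilon/2$. For each $c$, add $|x_k-c|\le\varepsilon$ to the side information. The resulting feasible sets are nonempty and cover $\mathscr F(t)$. On each of them the range of $x_\ell$ is an interval, whose endpoints Theorem 3 finds to within $\varepsilon$. Take the union of the segments $\{c\}\times I_c$, where $I_c$ is the computed interval. ∎

This gives the best upper and lower bounds for $\lambda_k\pm\lambda_\ell$ to within $2\varepsilon$. If $x_k+x_\ell\ge\kappa>0$ on $\mathscr F(t)$ and $\varepsilon\le\kappa/4$, it also gives the best bounds for $(\lambda_k-\lambda_\ell)/(\lambda_k+\lambda_\ell)$ to within $O(\varepsilon/\kappa^2)$.

The gap constraints in $P$ involve consecutive eigenvalues only. Unless P = NP, this restriction cannot be removed from Theorem 3.

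**Theorem 4.** *Suppose that differences $x_i-x_{i'}$ of nonconsecutive entries may also be prescribed in (2). Then computing the optimal value to within a given rational $\varepsilon$ is NP-hard, even if $d=2$, $k=1$ and the feasible set is known to be nonempty.*

*Proof.* We reduce from the NP-complete subset sum problem [5]: given positive integers $w_1,\dots,w_m$ and $T$, does some subset of the $w_i$ sum to $T$? Put

$$w_0=T,\qquad W=\sum_{i=0}^mw_i,\qquad c_i=2W(m+1-i),\qquad n=2m+2.$$

For $i=0,\dots,m$, require $|x_{i+1}-c_i|\le w_i$ and $x_{i+1}-x_{n-i}=2c_i$. Then

$$x_{i+1}=c_i+s_i,\qquad x_{n-i}=-c_i+s_i,\qquad |s_i|\le w_i,$$

and every such $x$ is ordered. Prescribe $t_1=2(2T-W)$ and $t_2=2\sum_i(c_i^2+w_i^2)$.

The second trace forces $s_i=\pm w_i$. The first then says that the $w_i$ with $s_i>0$ sum to $T$. Taking only $s_0$ positive is always feasible. So the least value of $x_1$ is $c_0-T$ if the subset sum instance is solvable, and $c_0+T$ otherwise. After scaling by $1/(c_0+W)$, the accuracy $\varepsilon=T/(2(c_0+W))$ separates the two cases. ∎

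## 5 Conclusion

We have extended the program behind (1) to any number of traces, with intervals for the eigenvalues and for their consecutive gaps. A count of sign changes replaces the multiplier conditions, and a Hölder estimate replaces the shadow prices. For rational feasible data, $O(nd^2)$ pivots give the best bound to any prescribed accuracy in polynomial time.

Two questions remain open. Our algorithm may return a nearby spectrum when $\mathscr F(t)$ is empty, so it does not decide exact feasibility. Also, the running time in Corollary 1 is polynomial in $1/\varepsilon$, and we do not know whether it can be made polynomial in $\log(1/\varepsilon)$.
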